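# A Sharp Dimension-Free Approximation Rate for the Coherence Criterion With Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The coherence criterion of Richard, Bermudez and Honeine discards an input when its correlation with some dictionary element exceeds a threshold $\mu_0$. This guarantees a squared approximation error of at most $1-\mu_0^2$. We determine how far the guarantee improves for the Gaussian kernel when a whole ball around the input would also be discarded. Take unit bandwidth and $\delta^2=2\log(1/\mu_0)$. If the ball has radius $2n\delta$, the squared error is at most $30\prod_{j=1}^n\tanh^2((2j-1)\delta^2)$, whatever the input dimension. For scalar inputs and any smaller radius, the coherence rule can produce a dictionary that comes within a factor $30(2n+1)$ of this bound, with an error floor that no coefficient update removes. In every dimension, the rate is attained by dictionaries with the same covering property, though not necessarily by those the rule produces. We also obtain the optimal constant in the classical superexponential error bound for Gaussian interpolation on a box.**

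***Index Terms*—Adaptive filters, coherence, Gaussian kernel, lower bounds, scattered data approximation.**

## I. Introduction

Kernel adaptive filters remain tractable by keeping only some of their inputs. The retained kernel functions form a dictionary, and every later prediction is made from its span. The choice of dictionary therefore limits the accuracy of the filter, however its coefficients are adapted.

The approximate linear dependence test of Engel *et al.* [2] measures this limitation directly. It computes the squared distance from each new kernel function to the span, at a cost quadratic in the dictionary size. Richard, Bermudez and Honeine [1] replaced this test with a coherence test of linear cost, on which they built their kernel affine projection (KAP) and kernel normalized LMS (KNLMS) algorithms. Their analysis concerns the retained functions. That the discarded ones are well represented is argued informally [1, Sec. IV-B]. Projection onto a single element gives the bound $1-\mu_0^2$, which cannot be improved for an isolated element. In a region that the inputs have filled, however, the surrounding elements should help.

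In this paper, we determine how much they help in the worst case. Consider the Gaussian kernel of unit bandwidth, let $\mu_0=e^{-\delta^2/2}\ge e^{-1/4}$, and suppose that every input in a ball of radius $R$ would be discarded. Over all dictionaries with this property, the worst squared error at the center is

$$\exp\left(-\frac1{\delta^2}\int_0^{\delta R}\log\coth t\,dt+O\Big(\log\frac1\delta\Big)\right).\tag{1}$$

The implied constant is absolute. In particular, it depends neither on $R$ nor on the dimension. For scalar inputs, the coherence rule itself attains (1), so this is the best dimension-free rate that the rule can guarantee. For planar inputs, the rule attains it within 15% in the exponent.

Section II restates the coherence rule as a covering property. Section III reviews earlier estimates and proves the upper bound. Section IV constructs the matching dictionaries, and Section V evaluates the bounds at several thresholds.

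## II. Principles of Approximation by Gaussian Dictionaries

### A. The Gaussian RKHS

After rescaling the inputs, the kernel is $\kappa(u,u')=\exp(-\|u-u'\|^2/2)$ on $\mathbb R^\ell$. Its reproducing kernel Hilbert space $\mathcal H$ consists of the functions

$$f(u)=e^{-\|u\|^2/2}\sum_{\alpha\in\mathbb N^\ell} f_\alpha\frac{u^\alpha}{\sqrt{\alpha!}},\qquad \|f\|_{\mathcal H}^2=\sum_\alpha f_\alpha^2<\infty,$$

with real coefficients [14]. Each extends to an entire function, and the Cauchy–Schwarz inequality gives

$$|f(z)|\le\|f\|_{\mathcal H}\,e^{\|\operatorname{Im}z\|^2},\qquad z\in\mathbb C^\ell.\tag{2}$$

We identify a dictionary with its finite set of centers $\mathcal D$. Let $P$ be the orthogonal projection onto the span of its kernel functions. The *residual* at $u$ is

$$\nu(u)=\|\kappa(\cdot,u)-P\kappa(\cdot,u)\|^2_{\mathcal H}=\max\{f(u)^2:\ \|f\|_{\mathcal H}\le1,\ f|_{\mathcal D}=0\}.\tag{3}$$

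This is the quantity tested in [2]. It is also the largest value of $|\psi(u)-P\psi(u)|^2$ over unit-norm targets $\psi$, that is, the squared power function of kernel interpolation.

### B. The Coherence Rule as a Covering Property

For $0<\mu_0<1$, the rule of [1] inserts $u$ into $\mathcal D$ when

$$\max_{u'\in\mathcal D}\kappa(u,u')\le\mu_0.\tag{4}$$

Equivalently, $\operatorname{dist}(u,\mathcal D)\ge\delta$, where $\delta=\sqrt{2\log(1/\mu_0)}$. We say that $\mathcal D$ *covers* a set if the rule would discard all its points, that is, if each is at distance less than $\delta$ from $\mathcal D$. A dictionary built by the rule covers all past inputs. The dictionaries that it can build are exactly those with pairwise distances at least $\delta$.

Let $B(R)$ be the closed ball of radius $R$ about the origin. Define

$$\Pi_n(\delta)=\prod_{j=1}^n\tanh^2\big((2j-1)\delta^2\big)=\prod_{j=1}^n\left(\frac{1-\mu_0^{8j-4}}{1+\mu_0^{8j-4}}\right)^2,\qquad I_\delta(R)=\frac1{\delta^2}\int_0^{\delta R}\log\coth t\,dt.$$

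The function $\log\coth$ is positive, decreasing and convex on $(0,\infty)$, with integral $\pi^2/8$. Hence $I_\delta$ is increasing and subadditive, and

$$I_\delta((2n+1)\delta)-I_\delta(\delta)\le-\log\Pi_n(\delta)\le I_\delta(2n\delta)\le\frac{\pi^2}{8\delta^2}.\tag{5}$$

## III. A Dimension-Free Bound on the Residual

### A. A Brief Review of Error Estimates

Honeine extended the analysis of [1] to approximation errors and Gram eigenvalues for several sparsification rules [3], [4]. Those estimates make no use of a covered neighborhood.

The closest results come from scattered data approximation. For Gaussian interpolation on a fixed cube or a similarly regular domain, errors of order $\exp(-c\log(1/\delta)/\delta)$ were established by Madych and Nelson [5], Wendland [6], and Rieger and Zwicknagl [7]. Their constants $c$ come from polynomial norming inequalities and depend on the dimension or the domain. Bounds of order $\exp(-c/\delta^2)$ are also classical when the centers fill the whole space. Finer results exist in one variable [8], [9]. To our knowledge, neither the optimal constant on a multidimensional cube nor the rate (1) joining the two regimes was known.

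Our proof borrows three ideas:

- Restricting a function to the line through its maximum and a nearby zero is an argument for Beurling's sampling theorem [10], [11].
- Glazyrin, Karasev and Polyanskii [12] used a radial multiplier that supplies zeros outside a ball. They proved that the unit ball contains a point at distance at least $1/k$ from the zeros of any nonzero polynomial of degree $k$.
- Sums of equispaced Gaussians are weighted polynomials in an exponential variable, as exploited in [8].

Functions of $\mathcal H$ are in general neither polynomial nor bandlimited. The new ingredient is a multiplier adapted to the growth (2), together with a contour on which it can be estimated almost exactly.

### B. A Multiplier and Its Contour

Fix $n\ge1$ and put

$$R=2n\delta,\qquad W=\frac{\pi}{2\delta},\qquad q=\tanh(\delta R),\qquad x_j=(2j-1)\delta\quad(1-n\le j\le n).$$

Define

$$F(\zeta)=e^{-\zeta^2/2}\prod_{j=1-n}^{n}\frac{\sinh\delta(x_j-\zeta)}{\sinh\delta x_j},\qquad G(\zeta)=\left(1-\frac{\tanh^2\delta\zeta}{q}\right)\frac{\cos W\zeta}{F(\zeta)}.\tag{6}$$

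In the strip $|\operatorname{Im}\zeta|<W$, the zeros of $F$ are the $x_j$. They are simple and are canceled by the cosine. Thus $G$ is holomorphic in this strip. It is even, real on the real axis, and satisfies $G(0)=1$.

Let $\Omega$ be the image of the disk $|w|\le\sqrt q$ under $\zeta=\delta^{-1}\operatorname{artanh}w$. This compact set is symmetric about the origin and lies in $|\operatorname{Im}\zeta|<W/2$. It meets the real axis in $[-\rho,\rho]$, where $\tanh\delta\rho=\sqrt q$. Note that $\rho>R$ and $G(\rho)=0$.

*Proposition 1:* Suppose that $\delta^2\le1/2$. For $\zeta\in\partial\Omega$ and $v=|\operatorname{Im}\zeta|$,

$$|G(\zeta)|\le\sqrt{30\,\Pi_n(\delta)}\;e^{-v^2}\sinh Wv.\tag{7}$$

*Proof:* For a function $\varphi$ on $[-R,R]$, write

$$S[\varphi]=\sum_j\varphi(x_j),\qquad J[\varphi]=\frac1{2\delta}\int_{-R}^R\varphi(x)\,dx.$$

Thus $S$ is the midpoint rule for $J$. With $\varphi_\zeta(x)=\log|\sinh\delta(\zeta-x)|$, we have

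$$\log|F(\zeta)|-v^2=-\tfrac12|\zeta|^2+S[\varphi_\zeta]-S[\log|\sinh\delta x|].\tag{8}$$

We first show that $D(\zeta)=-|\zeta|^2/2+J[\varphi_\zeta]$ is constant on $\partial\Omega$. Put $w=\tanh\delta\zeta$ and substitute $s=\tanh\delta x$. On $\partial\Omega$ we have $q/w=\bar w$, so

$$\delta\int_{-R}^R\coth\delta(\zeta-x)\,dx=\int_{-q}^q\left(\frac1{w-s}-\frac{s}{1-s^2}\right)ds=\int_{-q}^q\frac{ds}{w-s}=2\operatorname{artanh}\frac qw=2\delta\bar\zeta.\tag{9}$$

(In the language of [13], this identifies the Schwarz function of $\partial\Omega$.) Since

$$2\,\frac{\partial D}{\partial\zeta}=-\bar\zeta+\frac12\int_{-R}^R\coth\delta(\zeta-x)\,dx,$$

the gradient of $D$ vanishes on $\partial\Omega$. Hence $D$ has a constant value $D_0$ there.

To find it, average over the circle $|w|=\sqrt q$, using

$$\sinh\delta(\zeta-x)=(w-s)(1-w^2)^{-1/2}\cosh\delta x.\tag{10}$$

The means of $\log|w-s|$ and $\log|1-w^2|$ are $\frac12\log q$ and $0$. By Parseval's identity, the mean of $|\zeta|^2$ is $\chi/\delta^2$, where $\chi=\sum_{k\text{ odd}}q^k/k^2$. Integration by parts gives

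$$\delta^2I_\delta(R)=\int_0^q\frac{\log(1/s)}{1-s^2}\,ds=\chi-\delta R\log q.$$

As $I_\delta(R)=J[\log|\coth\delta x|]$, it follows that

$$D_0=-\tfrac12I_\delta(R)+J[\log\cosh\delta x]=\tfrac12J[\log|\sinh\delta x\cosh\delta x|].\tag{11}$$

Next we bound two quadrature errors. On each cell of length $2\delta$, Taylor's formula bounds the difference between the midpoint value and the mean by $(\delta/4)\int|\varphi''|$. By (10),

$$\int_{-R}^R|\varphi_\zeta''|\,dx\le\delta\,|1-w^2|\int_{-q}^q\frac{ds}{|w-s|^2}=\delta\,\frac{4\delta v}{\sin2\delta v}\le\pi\delta.$$

The equality follows from the imaginary part of (9) and the identity

$$2|\operatorname{Im}w|=|1-w^2|\sin2\delta v,\tag{12}$$

and extends to $v=0$ by continuity. The last inequality uses $2\delta v<\pi/2$. Therefore

$$S[\varphi_\zeta]\ge J[\varphi_\zeta]-\pi\delta^2/4.$$

For the second error, observe that $\log|\sinh\delta x\cosh\delta x|$ is $\log|x|$ plus a convex function. Convex functions satisfy $S\le J$, and Stirling's formula gives

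$$S[\log|x|]-J[\log|x|]=2\log\frac{(2n-1)!!}{(2n/e)^n}\le\log2.$$

Inserting these estimates and (11) into (8), and using $S[\log|\coth\delta x|]=-\log\Pi_n(\delta)$, yields

$$|F(\zeta)|^2\ge\frac{e^{2v^2-\pi\delta^2/2}}{2\,\Pi_n(\delta)}.\tag{13}$$

It remains to bound the other two factors of $G$. By (12),

$$\left|1-\frac{w^2}q\right|=\frac{2|\operatorname{Im}w|}{\sqrt q}\le\min\left\{2,\frac{4\delta v}{\sqrt q}\right\}.$$

Also $|\cos W\zeta|^2\le\sinh^2Wv+1$, $\,v\le W^{-1}\sinh Wv$, and $q\ge\tanh2\delta^2\ge\frac32\delta^2$. Consequently,

$$\left|1-\frac{w^2}q\right|^2|\cos W\zeta|^2\le\left(4+\frac{16\delta^2}{qW^2}\right)\sinh^2Wv\le6.2\sinh^2Wv.$$

Together with (13) and $12.4\,e^{\pi/4}<30$, this proves (7). ∎

### C. The Residual in a Covered Ball

We can now bound the residual using only the covering property. No separation between the centers is assumed.

*Proposition 2:* Let $\ell,n\ge1$ and $\delta>0$, and suppose that $\mathcal D\subset\mathbb R^\ell$ covers $B(2n\delta)$. Then

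$$\nu(0)\le30\,\Pi_n(\delta).\tag{14}$$

If $\delta^2\le1/2$, then more generally

$$\nu(u)\,G(\|u\|)^2\le30\,\Pi_n(\delta)\qquad\text{for }\|u\|\le\rho.\tag{15}$$

*Proof:* If $\delta^2>1/2$, then (5) gives $30\,\Pi_n(\delta)\ge30e^{-\pi^2/4}>1$, and (14) is trivial. It therefore suffices to prove (15).

Let $f$ vanish on $\mathcal D$, with $\|f\|_{\mathcal H}\le1$. Put $A=\sqrt{30\,\Pi_n(\delta)}$. Let $M$ be the maximum of $|f(u)G(\|u\|)|$ on $B(\rho)$, attained at $u_0$. By (3), we must show that $M\le A$. Suppose that $M>A$.

The product $f(u)G(\|u\|)$ has a zero $u_1$ within distance $\delta$ of $u_0$. If $\|u_0\|\le R$, a dictionary center provides one. Otherwise, use the zeros of $G$ at $(2n+1)\delta,(2n+3)\delta,\dots$. We may take $u_1\in B(\rho)$, because the product vanishes on the boundary of that ball.

Parameterize the line through $u_0$ and $u_1$ as $c+t\xi$, with $\|\xi\|=1$ and $c\perp\xi$. For complex $t$, set

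$$\zeta(t)^2=t^2+\|c\|^2,\qquad g(t)=f(c+t\xi)\,G(\zeta(t)),\qquad y=\operatorname{Im}t.$$

The sign of $\zeta$ is immaterial, since $G$ is even. Thus $g$ is holomorphic near the compact set

$$T=\{t:\ 0\le y\le W/2,\ \zeta(t)\in\Omega\}.$$

On $T$ we have $|\operatorname{Im}\zeta|\le y$, because

$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le|t|^2-\operatorname{Re}t^2=2y^2.$$

We claim that

$$|g(t)|\le A\sinh Wy\qquad\text{for }t\in\partial T,\ y>0.\tag{16}$$

The function $v\mapsto e^{-v^2}\sinh Wv$ increases on $[0,W/2]$, since its logarithmic derivative is $W\coth Wv-2v$. If $\zeta(t)\in\partial\Omega$, Proposition 1 therefore gives $|G(\zeta(t))|\le Ae^{-y^2}\sinh Wy$. Otherwise $y=W/2$, and the same inequality follows from Proposition 1 and the maximum modulus principle on $\Omega$. Multiplying by (2) proves (16).

Since $M>A$, there is $\lambda\in(0,W)$ such that $A\sinh Wy\le M\sinh\lambda y$ on $[0,W/2]$. Let $\Gamma$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity, so that $\Gamma(\cos z)=|\operatorname{Im}z|$. It is continuous and subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and satisfies $\sinh\Gamma(w)\le|w|$.

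The subharmonic function $\Gamma(g(t)/M)-\lambda y$ is then nonpositive on $\partial T$. For $y>0$ this follows from (16), and for $y=0$ from the definition of $M$. Hence

$$\Gamma(g(t)/M)\le\lambda y\qquad\text{on }T.$$

Take a real $t$ with $\|c+t\xi\|<\rho$ and $|g(t)|<M$. Then $t+iy\in T$ for small $y>0$. Dividing by $y$ and letting $y\to0$ gives

$$\left|\frac{d}{dt}\arccos\frac{g(t)}M\right|\le\lambda.$$

Between $u_0$ and $u_1$, the arccosine changes by $\pi/2$. Thus $\|u_1-u_0\|\ge\pi/(2\lambda)>\delta$, a contradiction. ∎

## IV. Dictionaries That Attain the Rate

### A. Dictionaries on Parallel Hyperplanes

The extremal dictionaries are concentrated on widely spaced hyperplanes. We write $u^{(1)}$ for the first coordinate of $u$ and $e_1$ for the first basis vector.

*Proposition 3:* Let $h>0$ and $n\ge1$. Suppose that the first coordinate of every center of $\mathcal D$ belongs to $\{\pm h,\pm3h,\dots,\pm(2n-1)h\}$. Then

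$$\nu(0)>\frac{\Pi_n(h)}{2n+1}\qquad\text{and}\qquad\nu(0)\ge\frac4{\sqrt{2\pi}}\int_{\pi/2h}^{\pi/h}e^{-\omega^2/2}\,d\omega.\tag{17}$$

Moreover, there are a unit-norm target $\psi\in\mathcal H$ and an input distribution on $\{2khe_1:|k|\le n\}$ such that every model $\hat\psi$ in the span of the dictionary satisfies

$$E\,|\psi(u)-\hat\psi(u)|^2>\frac{\Pi_n(h)}{2n+1}.\tag{18}$$

*Proof:* Define $F$ by (6), with $h$ in place of $\delta$. Put

$$p=e^{-4h^2},\qquad a_k=\prod_{j=1}^k(1-p^{j-1/2}),\qquad b_k=\prod_{j=1}^k(1-p^j).$$

The Gaussian binomial theorem states that

$$\prod_{j=0}^{N-1}(1-Xp^j)=\sum_{k=0}^N(-X)^kp^{k(k-1)/2}\frac{b_N}{b_kb_{N-k}}.$$

Taking $N=2n$ and $X=e^{2hx}p^{1/2-n}$ gives

$$F(x)=\sum_{k=-n}^n\gamma_k\,e^{-(x-2kh)^2/2},\qquad\gamma_k=\frac{(-1)^k\,b_{2n}}{a_n^2\,b_{n+k}b_{n-k}}.$$

Direct substitution in (6) gives

$$F(2kh)=(-1)^k\frac{a_{n+k}a_{n-k}}{a_n^2},\qquad|k|\le n.$$

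Consider $f=\sum_k\gamma_k\,\kappa(\cdot,2khe_1)$. It equals $F(u^{(1)})$ times a Gaussian in the other coordinates. Hence it vanishes on $\mathcal D$, and $f(0)=1$. With $r_k=a_k/b_k$,

$$\|f\|_{\mathcal H}^2=\sum_k\gamma_kF(2kh)=\frac{b_{2n}}{a_n^4}\sum_{k=-n}^nr_{n+k}r_{n-k}.\tag{19}$$

The sequence $r_k$ decreases from $r_0=1$, so each product in the last sum is at most $r_n$. Furthermore,

$$b_{2n}=a_nb_n\prod_{j=1}^{2n}(1+p^{j/2})<a_nb_n\prod_{j=1}^n(1+p^{j-1/2})^2=\frac{a_n^3b_n}{\Pi_n(h)}.$$

Thus $\|f\|_{\mathcal H}^2<(2n+1)/\Pi_n(h)$, and (3) gives the first bound in (17).

For (18), take $\psi=f/\|f\|_{\mathcal H}$ and give the input $2khe_1$ probability proportional to $|\gamma_k|$. Every model $\hat\psi$ is orthogonal to $f$, so

$$\sum_k\gamma_k(\psi-\hat\psi)(2khe_1)=\langle f,\psi-\hat\psi\rangle_{\mathcal H}=\|f\|_{\mathcal H}.$$

The factors defining $a_k$ increase with $j$, so $|F(2kh)|\ge1$. By (19), $\sum_k|\gamma_k|\le\|f\|_{\mathcal H}^2$. Therefore $E|\psi-\hat\psi|\ge1/\|f\|_{\mathcal H}$, and Jensen's inequality gives (18).

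For the second bound in (17), we may assume $\ell=1$. Indeed, multiplying a function of $u^{(1)}$ by the centered Gaussian kernel in the other coordinates preserves its norm. For any coefficients $\alpha_j$,

$$\Big\|\kappa(\cdot,0)-\sum_j\alpha_j\kappa(\cdot,(2j-1)h)\Big\|^2_{\mathcal H}=\frac1{\sqrt{2\pi}}\int|Q(\omega)|^2e^{-\omega^2/2}\,d\omega,$$

where $Q(\omega)=1-\sum_j\alpha_je^{i(2j-1)h\omega}$. Since $Q(\omega)+Q(\omega-\pi/h)=2$, the squared moduli of these two values sum to at least $2$. For $\omega\in[\pi/2h,\pi/h]$, the Gaussian weight at $\omega-\pi/h$ is at least that at $\omega$. Integrating over this pair of intervals and their mirror images proves the bound. ∎

For $\ell=1$ and $\delta/2\le h<\delta$, present the points $\pm h,\dots,\pm(2n-1)h$ to rule (4). It keeps all of them, and then discards every input in $[-2nh,2nh]$. If the later inputs are drawn independently from the distribution in Proposition 3, then (18) holds at every subsequent step, even with noiseless outputs. No step size, regularization or memory length lets KNLMS or KAP go below this floor.

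The first inequality in (17) is strict at $h=\delta$, and the residual is continuous in $h$. So for every $R<2n\delta$, the rule can produce a dictionary that covers $[-R,R]$ and has $\nu(0)>\Pi_n(\delta)/(2n+1)$. This is within a factor $30(2n+1)$ of (14).

### B. First Case Study: The Center of a Covered Ball

Let $\nu^*(\ell,R)$ be the supremum of $\nu(0)$ over all dictionaries that cover $B(R)\subset\mathbb R^\ell$. Let $\nu^\circ(\ell,R)$ be the supremum over those among them that rule (4) can produce.

*Proposition 4:* Let $\delta^2\le1/2$ and $0\le R<\infty$. With absolute implied constants,

$$-\log\nu^*(\ell,R)=I_\delta(R)+O(\log(1/\delta))\quad\text{for every }\ell,\tag{20}$$

$$-\log\nu^\circ(1,R)=I_\delta(R)+O(\log(1/\delta)),\tag{21}$$

$$I_\delta(R)-O(\log(1/\delta))\le-\log\nu^\circ(2,R)\le1.15\,I_\delta(R)+O(\log(1/\delta)).\tag{22}$$

*Proof:* Apply (14) with $n=\lfloor R/2\delta\rfloor$, the case $n=0$ being trivial. By (5) and subadditivity,

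$$-\log\nu^\circ(\ell,R)\ge-\log\nu^*(\ell,R)\ge I_\delta(R)-2I_\delta(\delta)-\log30.$$

Since $I_\delta(\delta)=O(\log(1/\delta))$, this proves one direction of all three statements.

For the other direction, let $\delta/2\le h<\delta$. We claim that every dictionary in $B(R+\delta)$ whose first coordinates are odd multiples of $h$ satisfies

$$-\log\nu(0)\le I_h(R)+O(\log(1/\delta))\le(\delta/h)^2I_\delta(R)+O(\log(1/\delta)).\tag{23}$$

If $R\le\delta^{-2}$, use the first bound in (17) with $n=\lceil(R+\delta)/2h\rceil$. Then $\log(2n+1)=O(\log(1/\delta))$, and (5) gives $-\log\Pi_n(h)\le I_h(R)+I_h(4h)$. If $R>\delta^{-2}$, use the second bound in (17), which is at least an absolute constant times $he^{-\pi^2/8h^2}$. In this range, $\pi^2/(8h^2)-I_h(R)=O(1)$. This proves (23).

Every point is within distance $h<\delta$ of one of the hyperplanes. Hence a sufficiently fine finite subset of their intersection with $B(R+\delta)$ covers $B(R)$. Letting $h\uparrow\delta$ in (23) gives (20). For $\ell=1$, these centers are $2h\ge\delta$ apart, which gives (21).

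For $\ell=2$, place centers $\delta$ apart on each line, shift alternate lines by $\delta/2$, and keep the centers in $B(R+\delta)$. Their pairwise distances are at least $\delta$, so the rule can produce them. The full arrangement tiles the plane with isosceles triangles of base $\delta$ and height $2h$. Their circumradius is $h+\delta^2/(16h)$, which is less than $\delta$ when $\delta/2\le h<(2+\sqrt3)\delta/4$. Every point of a triangle is within the circumradius of some vertex, so $B(R)$ is covered. Since $16/(2+\sqrt3)^2<1.15$, (23) gives (22). ∎

The exponent has two regimes:

$$I_\delta(R)\sim\frac R\delta\log\frac1{\delta R}\quad(\delta R\to0),\qquad I_\delta(R)\sim\frac{\pi^2}{16\log(1/\mu_0)}\quad(\delta R\to\infty).$$

Enlarging the covered ball therefore improves the worst-case exponent until its radius is of order $1/\delta$ bandwidths, after which the exponent saturates.

### C. Second Case Study: Uniform Error on a Box

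The pointwise bound (15) also reaches inputs outside the covered ball, including the corners of a domain. This settles the constant in the classical estimate on a cube.

*Proposition 5:* Let $\mathcal U\subset\mathbb R^\ell$ be a closed box with shortest side $2r$ and diameter at most $d$. As $\delta\to0$,

$$\sup_{\substack{\mathcal D\subset\mathcal U\\ \mathcal D\text{ covers }\mathcal U}}\ \max_{u\in\mathcal U}\nu(u)=\exp\left(-\frac r\delta\Big[\log\frac1\delta+O(1)\Big]\right),\tag{24}$$

where the implied constant depends only on $r$ and $d$. The upper bound holds for every compact set of diameter at most $d$ that contains a ball of radius $r$.

*Proof:* Fix $u\in\mathcal U$. Choose the origin within distance $\delta$ of the center of the ball, in such a way that $\|u\|$ is an even multiple of $\delta$. Then $|\cos W\|u\||=1$, and $B(2n\delta)$ is covered for $n=\lfloor(r-\delta)/2\delta\rfloor$.

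Since $q\sim r\delta$, we have $\tanh^2(\delta\|u\|)/q\le1/2$ for small $\delta$. In particular $\|u\|<\rho$, and (15) gives

$$\nu(u)\le120\,\Pi_n(\delta)\,F(\|u\|)^2.$$

Each numerator in the product defining $F(\|u\|)$ is $O(\delta)$. The product of the denominators has modulus at least $\delta^{4n}(n!)^2$. As $n\delta\sim r/2$, it follows that $|F(\|u\|)|\le e^{O(n)}$. The upper bound now follows from (5).

For the lower bound, center the box at the origin with a shortest side along $e_1$. Take $n=\lfloor r/2\delta\rfloor+1$ and $h=r/2n<\delta$. A sufficiently fine finite subset of the $2n$ hyperplane sections covers $\mathcal U$. Since $1/h=1/\delta+O(1)$, (17) and (5) give the required bound at $u=0$. ∎

The interpolation error is $\sqrt\nu$. On a cube of side $L$, the supremum of the admissible constants in the bound $\exp(-c\log(1/\delta)/\delta)$ is therefore $c=L/4$, in every dimension.

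## V. Numerical Examples

Table I evaluates the bounds at two high thresholds. Its entries come from the formulas above, not from simulations. The last column is exceeded by a scalar dictionary that the rule can produce, for any covered radius below $2n\delta$.

**TABLE I. Bounds on the worst-case residual at the center of a covered ball**

| $\mu_0$ | $n$ | Radius $2n\delta$ | $1-\mu_0^2$ | Upper bound $30\,\Pi_n$ | Lower bound $\Pi_n/(2n+1)$ |
|---|---|---|---|---|---|
| 0.95 | 5 | 3.20 | $9.8\times10^{-2}$ | $1.3\times10^{-3}$ | $3.7\times10^{-6}$ |
| 0.99 | 10 | 2.84 | $2.0\times10^{-2}$ | $1.1\times10^{-15}$ | $1.6\times10^{-18}$ |

At moderate thresholds, no comparable improvement is possible. The first experiment of [1] uses a Gaussian kernel with $\ell=2$ and $\mu_0=0.5$, for which $1-\mu_0^2=0.75$. The planar construction in the proof of Proposition 4 is valid at this threshold. With $h$ close to $(2+\sqrt3)\delta/4$, the second bound in (17) gives $\nu(0)>0.29$, however large the covered disk. This is a statement about the worst input sequence for those parameters, not about the data used in [1].

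## VI. Conclusion

For the Gaussian kernel, we have determined the best dimension-free approximation rate that the coherence rule guarantees at the center of a covered ball. Up to an explicit factor, the worst case is an equispaced scalar dictionary, and its error floor applies to every method of adapting the coefficients. The same argument gives the optimal constant in the superexponential rate of Gaussian interpolation on a box.

Three questions remain open. The first is the exact prefactor, which Propositions 2 and 3 determine only within $30(2n+1)$. The second is how much the separation of the centers helps in a fixed dimension $\ell\ge2$. We have shown only that it improves the leading exponent by at most 15% in the plane. The third is the constant in (24) for general convex domains, whose inradius can be smaller than half their minimal width.
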